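# Testing the Rank of a Probability Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to decide whether a joint distribution on $[d]\times[d]$ has rank at most $r$ or is $\varepsilon$-far in $\ell_1$ distance from every matrix of rank at most $r$. The case $r=1$ is independence testing. For $r\le cd/\log^2(2d)$ and $\varepsilon\le c/\log(2d)$, the answer is
$$\Theta\!\left(\frac{rd}{\varepsilon^2\log^2(2r)}\right).$$
No assumption is made on the marginals, the entries or the singular values. Learning the distribution takes $\Omega(rd/\varepsilon^2)$ samples, so low rank can be checked before the distribution can be estimated. Our test runs in polynomial time and also accepts distributions that are close to rank $r$ in the $\chi^2$ sense. For this tolerant problem the rate stays optimal up to constant $\varepsilon$, provided $r\ge\log^3(2d)$. We also obtain the minimax separation rate for testing the rank of a square matrix in Gaussian noise.

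## I. Introduction

Low rank is a basic assumption in the analysis of co-occurrence counts. If two discrete variables are independent given a hidden variable with $r$ states, their joint probability matrix has rank at most $r$. This is the starting point of topic models, latent class models and spectral methods for hidden Markov models. It is therefore natural to ask how much data is needed to check the assumption.

Estimation under the assumption is well understood [1]–[3]. Learning a $d\times d$ probability matrix of rank $r$ to $\ell_1$ error $\varepsilon$ requires $\Omega(rd/\varepsilon^2)$ samples, and this many suffice up to logarithmic factors [2]. Testing is understood for $r=1$, where the sample complexity is $\Theta(d/\varepsilon^2)$ [4]–[6]. For larger $r$ there are classical tests for contingency tables and for the number of mixture components [7]–[9], but they are justified by asymptotics in which the table is fixed. Rank testing has also been studied with exact queries to entries [10] and in connection with confidence sets for matrix completion [11]. To our knowledge, the dependence of the sample complexity on $r$ has remained open, with no lower bound beyond order $d/\varepsilon^2$.

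In this paper we show that the dependence is $r/\log^2 r$. The upper and lower bounds match up to an absolute constant in the ranges stated in the abstract. Remark 3 lists the ranges that we do not settle. We also give a test for an arbitrary class of rank-$r$ distributions. At small $\varepsilon$, this determines the cost of testing for a mixture of $r$ product distributions up to a factor $\log^2(2r)$.

Polynomial approximation and moment matching give logarithmic savings of this kind for support size [12], [13] and for the sparsity of a Gaussian mean [14]. The closest work on matrices is by Kong and Valiant [15] and by Thépaut and Verzelen [16], who estimate spectra and Schatten norms through unbiased estimates of spectral moments. We use these ideas, together with rescaling by the marginals as in [1], [2], [6]. Three further points are needed here.

1. Large singular values make moment estimates too noisy, but they must still be counted. We shrink them with an invertible ridge preconditioner, which preserves the rank.
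2. Count noise has an unknown variance profile. We show that an estimate of the $k$th moment, related to color coding [17], has variance growing as $C^k$ rather than $k^{O(k)}$. This is what yields the sharp logarithm.
3. The lower bound must hide order $r$ rank-one components in a nonnegative matrix. We exchange the components one at a time, in a bounded model that is affine in each of them.

Section II states the problem, Section III the bounds, and Section IV the test. Section V treats Gaussian noise. The appendices contain the proofs.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. The singular values are $s_1(A)\ge s_2(A)\ge\cdots$, the entrywise product is $\circ$, and $\mathbf 1$ is the all-ones matrix. The covariance of a random matrix is that of its vector of entries. The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\asymp$ hide such constants. Throughout, $1\le r<d$ and
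$$L=\log(2d),\qquad \ell=\log(2r).$$

## II. Formulation

For a matrix $A$, define
$$\delta_r(A)=\min_{\operatorname{rank}B\le r}\|A-B\|_1,\qquad \tau_r(A)=\sum_{i>r}s_i(A)^2,$$
where $B$ ranges over real matrices. We observe independent samples from an unknown probability matrix $P\in\mathbb R_+^{d\times d}$ with marginals $p$ and $q$. The *exact problem* is to test
$$H_0:\ \operatorname{rank}P\le r\qquad\text{against}\qquad H_1:\ \delta_r(P)\ge\varepsilon .$$

Let $\bar P_{ij}=P_{ij}/\sqrt{p_iq_j}$, with $0/0=0$. By the Cauchy–Schwarz inequality, $\|\bar P\|\le1$. The quantity $I_r(P)=\tau_r(\bar P)$ is the residual inertia of correspondence analysis. When the marginals are positive,
$$I_r(P)=\min_{\operatorname{rank}B\le r}\ \sum_{i,j}\frac{(P_{ij}-B_{ij})^2}{p_iq_j}.\tag{1}$$
The *tolerant problem* is to test
$$H_0':\ I_r(P)\le\gamma\varepsilon^2$$
against $H_1$. Here $\gamma\in(0,1)$ is an absolute constant fixed in the proof of Theorem 1. This pairs $\chi^2$ closeness with $\ell_1$ farness, as in [5].

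Let $n_{\rm ex}$ and $n_{\rm tol}$ be the smallest sample sizes at which the two problems have tests with both error probabilities at most $1/3$. Since $H_0$ implies $H_0'$, we have $n_{\rm ex}\le n_{\rm tol}$.

## III. Performance Bounds

**Theorem 1 (Upper bound).** *Let $r\le d/L^2$ and $0<\varepsilon\le1$. If*
$$n\ge C\left(\frac{rd}{\varepsilon^2\ell^2}+dL^2\right),$$
*then Algorithm 2 distinguishes $H_0'$ from $H_1$ with probability at least $0.9$. It uses $3n$ samples and polynomially many arithmetic operations.*

The proof has three steps. We first rescale rows and columns so that the sampling noise has operator norm $\sigma\asymp\sqrt{d/n}$. We then precondition so that the signal is no larger than the noise. Finally, a polynomial of degree about $\log r$ counts the singular values down to $\sigma/\log r$. The resulting uncertainty in $\tau_r$ is of order $r\sigma^2/\log^2r$.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that, for $r\le cd$ and $0<\varepsilon\le c$, at least $c\,rd/(\varepsilon^2\ell^2)$ samples are needed to test each of the following null hypotheses against $\delta_{2r}(P)\ge\varepsilon$, and hence against $H_1$:*

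*(a) $H_0'$;*

*(b) $H_0$, provided $\varepsilon\le c/\sqrt{\min\{r,L\}}$;*

*(c) $P$ is a mixture of $r$ product distributions, provided $\varepsilon\le c/\sqrt r$.*

We perturb the uniform distribution by order $r$ random rank-one matrices, each below the detection threshold. Their squared amplitudes are drawn from one of two laws that agree in about $\log r$ moments. Nearly all amplitudes vanish under the first law, and nearly none do under the second. Changing the law of one amplitude moves the law of the data by only $c/r$ in total variation.

**Remark 1.** Let $r\le cd/L^2$. For $\varepsilon\le c/L$, the two theorems give
$$n_{\rm ex}\asymp n_{\rm tol}\asymp\frac{rd}{\varepsilon^2\log^2(2r)}.$$
If also $r\ge L^3$, the term $dL^2$ never dominates. The formula then holds for $n_{\rm tol}$ at every $\varepsilon\le c$, and for $n_{\rm ex}$ at every $\varepsilon\le c/\sqrt L$.

One may also want to reject distributions that are far from a specific model, even if they are close to some other matrix of rank $r$.

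**Theorem 3 (Arbitrary low-rank classes).** *Let $r\le d/L^2$ and $0<\varepsilon\le1$, and let $\mathcal C$ be any nonempty class of probability matrices of rank at most $r$. Then $O(rd/\varepsilon^2+dL^2)$ samples suffice to test $P\in\mathcal C$ against $\inf_{Q\in\mathcal C}\|P-Q\|_1\ge\varepsilon$.*

**Remark 2.** Theorem 2(b) applies to the class of all probability matrices of rank at most $r$, and Theorem 2(c) to the class of mixtures of $r$ products. For small $\varepsilon$, Theorem 3 is therefore within a factor $\ell^2$ of optimal for both. Its test computes a distance to $\mathcal C$ and need not be efficient.

**Remark 3.** We do not prove a matching lower bound for the exact problem when $\varepsilon\gg1/\sqrt{\min\{r,L\}}$. There, our exactly low-rank construction can have negative entries. We also do not treat $r>d/L^2$ for counts, remove the additive term $dL^2$, or close the gap in Remark 2.

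## IV. Algorithms

Let $D=D_0+\lfloor c_0\log r\rfloor$, where the absolute constants $D_0$ and $c_0\le1$ are chosen in the appendices. Appendix A constructs a finite set $\Lambda\subset(0,1]$ and polynomials
$$\varphi_\lambda(x)=\sum_{k=1}^Dc_{\lambda,k}x^k,\qquad\lambda\in\Lambda,$$
that behave like $\min\{x/\lambda,1\}$ on $[0,1]$. Put $f_k(Y)=\operatorname{tr}\big((Y^\top Y)^k\big)$.

Algorithm 1 estimates $\tau_r(M)$ for a $d\times d$ matrix $M$. It takes a pilot estimate $\widehat M$ and a noise level $\sigma$. For each $k\le D$ it also takes $2k$ independent unbiased estimates $\widehat M_{k,1},\dots,\widehat M_{k,2k}$ of $M$. Estimates belonging to different $k$ may share data.

**Algorithm 1 (Tail estimate).**

1. Set $G=\big(3(\widehat M^\top\widehat M+\sigma^2I)\big)^{-1/2}$.
2. For $k=1,\dots,D$, with $m=2k$, compute
$$U_k=\frac1{2^m\,m!}\sum_{e\in\{\pm1\}^m}e_1\cdots e_m\,f_k\Big(\sum_{l=1}^me_lY_l\Big),\qquad Y_l=\widehat M_{k,l}\,G.\tag{2}$$
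3. For $\lambda\in\Lambda$, set $\widehat F_\lambda=\sum_kc_{\lambda,k}U_k$.
4. Return
$$T=\sum_{i>r}\big(s_i(\widehat M)-\sigma\big)_+^2+\sigma^2\max_{\lambda\in\Lambda}\lambda(\widehat F_\lambda-r).$$

The sum in (2) has at most $4^D\lesssim r^2$ terms, so the number of operations is polynomial. The test applies Algorithm 1 to a rescaled version of $P$. The constants $C_1$ and $c_2$ below come from Lemmas 4 and 3.

**Algorithm 2 (Rank test).** Split the data into three samples of size $n$.

1. From the empirical matrix $\widehat P$ of the first sample and its marginals $\hat p,\hat q$, set
$$b_j=2\hat q_j+\frac1d,\qquad a_i=2\hat p_i+\frac1d+\frac{2L}d\max_j\frac{\widehat P_{ij}}{b_j}.$$
Reject if $\sum_ia_i>11$.
2. Define $M_{ij}=P_{ij}/\sqrt{a_ib_j}$. Let $\widehat M$ be its empirical version from the second sample, and set $\sigma^2=C_1d/n$.
3. For each $k\le D$, take $2k$ disjoint batches of size $\lfloor n/(2k)\rfloor$ from the third sample. Let $\widehat M_{k,l}$ be the empirical version of $M$ from batch $l$.
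4. Run Algorithm 1, and reject if $T>c_2\varepsilon^2/66$. Otherwise accept.

## V. A Gaussian Example

Suppose we observe $Y=M+W\in\mathbb R^{d\times d}$, where $W$ has independent standard Gaussian entries. There is now no positivity constraint and no need to rescale, and the logarithmic restrictions disappear.

**Theorem 4.** *For every $r<d$, there is a polynomial-time test of $\operatorname{rank}M\le r$ against $\tau_r(M)\ge Crd/\ell^2$ with both error probabilities at most $1/3$. For $r\le cd$, no test achieves this against $\tau_r(M)\ge c\,rd/\ell^2$.*

Thus, for $r\le cd$, the minimax separation in Frobenius norm is of order $\sqrt{rd}/\log(2r)$.

## Appendix A. Polynomial Filters

Let $\xi$ have the Jackson density on $[-\pi,\pi]$, proportional to $\big(\sin(\lceil D/2\rceil t/2)/\sin(t/2)\big)^4$. This density is an even trigonometric polynomial of degree at most $D-1$, and $\kappa:=\mathbb E\xi^2\lesssim D^{-2}$ [18, Ch. 7]. Fix $D_0$ so that $8\kappa\le1$ for all $D\ge D_0$, and set
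$$\Lambda=\{8\kappa\,2^j:j\ge0\}\cap(0,1].$$

**Lemma 1.** *For each $\lambda\in\Lambda$ there is a polynomial $\varphi_\lambda$ of degree at most $D$, with coefficients bounded by $7^D$ in absolute value, such that on $[0,1]$:*

*(i) $0\le\varphi_\lambda(x)\le\min\{1,32x/\lambda\}$;*

*(ii) $\varphi_\lambda(x)\ge x/(128\lambda)$ for $x\le2\lambda$;*

*(iii) $\varphi_\lambda(x)\ge1-32\kappa/\lambda$ for $x\ge\lambda$.*

*Consequently, if $1\ge x_1\ge\dots\ge x_d\ge0$ and $t=\sum_{i>r}x_i$, then*
$$\frac t{128}-32\kappa r\ \le\ \max_{\lambda\in\Lambda}\lambda\Big(\sum_i\varphi_\lambda(x_i)-r\Big)\ \le\ 32t.\tag{3}$$

*Proof.* Write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $\omega=\arcsin\sqrt\lambda$. Define
$$h(x)=\mathbb P\{\operatorname{dist}(\theta+\xi,2\pi\mathbb Z)\le\omega\}.$$
This is an even trigonometric polynomial in $\theta$. Hence it is a polynomial in $x$ of degree at most $D-1$, with values in $[0,1]$.

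If $x\le\lambda/16$, then $\theta\le\omega/2$, so $h(x)\ge1-4\kappa/\omega^2\ge1/2$. If $x\ge\lambda$, then $\theta\ge2\omega$, so $h(x)\le\mathbb P\{|\xi|\ge\theta/2\}$. Since $dx/d\theta\le\theta/2$,
$$\int_\lambda^1h\,dx\le\int_0^\infty\mathbb P\{|\xi|\ge\theta/2\}\,\frac\theta2\,d\theta=\kappa .$$
It follows that $\lambda/32\le\int_0^1h\le2\lambda$. The polynomial $\varphi_\lambda(x)=\int_0^xh\big/\int_0^1h$ therefore satisfies (i)–(iii). By Bernstein's growth inequality [18], a polynomial of degree $D$ bounded by $1$ on $[0,1]$ is bounded by $7^D$ on the complex unit circle. Cauchy's formula then bounds its coefficients.

The upper bound in (3) follows from (i). For the lower bound, suppose first that $x_{r+1}\ge8\kappa$. Choose $\lambda\in\Lambda$ with $\lambda\le x_{r+1}<2\lambda$, and use (iii) for $i\le r$ and (ii) for $i>r$. Otherwise take $\lambda=8\kappa$, and use $\varphi_\lambda\ge0$ for $i\le r$ and (ii) for $i>r$. ∎

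## Appendix B. Proofs

Lemmas 2–4 are used for the upper bounds and Lemmas 5–7 for the lower bounds. We rely on the following result of Bandeira and van Handel [19]. If a $d\times d$ matrix $W$ has independent entries $W_{ij}\sim N(0,V_{ij})$, then
$$\mathbb E\|W\|\lesssim\Big(\max_i\sum_jV_{ij}+\max_j\sum_iV_{ij}+L\max_{i,j}V_{ij}\Big)^{1/2}.\tag{4}$$
Call a nonnegative matrix $V$ *admissible* if its row and column sums are at most $1$ and its entries are at most $1/L$. Write $\operatorname{diag}(V)$ for the diagonal covariance with variances $V_{ij}$.

**Lemma 2.** *Let $\|A\|,\|R\|\le1$, let $V$ be admissible, and let $m=2k$ with $k\le(D_0+1)L$. Let $Y_l=A+\Xi_lR$ for $l\le m$, where the $\Xi_l$ are independent and centered with $\operatorname{Cov}(\Xi_l)\preceq m\operatorname{diag}(V)$. Then the statistic $U_k$ formed from $Y_1,\dots,Y_m$ as in (2) satisfies*
$$\mathbb EU_k=f_k(A),\qquad\operatorname{Var}U_k\le C^k\big(\|A\|_F^2+\|V\|_F^2\big).$$

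*Proof.* The polynomial $f_k$ is homogeneous of degree $m$, and (2) is the polarization formula for its symmetric multilinear form. Independence gives the mean.

By multilinearity, $U_k=\sum_{S\subset[m]}\langle T_S,\bigotimes_{l\in S}\Xi_l\rangle$ for deterministic tensors $T_S$. The summands are uncorrelated, so
$$\operatorname{Var}U_k=\sum_{S\ne\emptyset}\Big\langle T_S,\Big(\bigotimes_{l\in S}\operatorname{Cov}\Xi_l\Big)T_S\Big\rangle .$$
This depends only on the covariances and is monotone in them. We may therefore replace the $\Xi_l$ by independent copies of $\sqrt m\,W$, with $W$ as in (4).

For fixed signs, $\sum_le_lY_l$ then has the law of $m(tA+WR)$ for some $|t|\le1$. Minkowski's inequality and $m^m/m!\le e^m$ give
$$\operatorname{Var}U_k\le e^{2m}\max_{|t|\le1}\operatorname{Var}g_t(W),\qquad g_t(W)=f_k(tA+WR).$$
Apply the Gaussian Poincaré inequality to $g_t$ and then to each of its partial derivatives. Since $V_{ij}\le1$,
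$$\operatorname{Var}g_t\le\|\mathbb E\nabla g_t\|_F^2+\mathbb E\sum_{i,j,i',j'}V_{ij}V_{i'j'}(\partial_{ij}\partial_{i'j'}g_t)^2.\tag{5}$$

For the first term, $\nabla g_t=mY(Y^\top Y)^{k-1}R^\top$ with $Y=tA+WR$. At $t=0$ this is odd in $W$ and has mean zero. Changing its $m-1$ factors from $WR$ to $Y$ one at a time gives
$$\|\nabla g_t-\nabla g_0\|_F\le m^2(1+\|W\|)^{m-2}\|A\|_F .$$

For the second term, let $E_{ij}$ denote a matrix unit. The derivative $\partial_{ij}\partial_{i'j'}g_t$ is a sum of $m(m-1)$ terms $\operatorname{tr}(E_{ij}BE_{i'j'}B')$, in which either matrix unit may be transposed. Here $B$ and $B'$ do not depend on the indices. They are products of the remaining $m-2$ factors and of $R,R^\top$, so $\|B\|\|B'\|\le(1+\|W\|)^{m-2}$. For a term without transposes,
$$\sum_{i,j,i',j'}V_{ij}V_{i'j'}B_{ji'}^2B_{j'i}'^{\,2}=\operatorname{tr}\big(V(B\circ B)V(B'\circ B')\big)\le\|V\|_F^2\|B\|^2\|B'\|^2,$$
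by Schur's inequality $\|B\circ B\|\le\|B\|^2$. A transpose only replaces one $V$ by $V^\top$. Hence (5) gives
$$\operatorname{Var}g_t\le m^4\,\mathbb E(1+\|W\|)^{2m}\,\big(\|A\|_F^2+\|V\|_F^2\big).$$

By (4), $\mathbb E\|W\|\lesssim1$. Moreover, $\|W\|$ is an $L^{-1/2}$-Lipschitz function of standard Gaussians. Gaussian concentration gives $(\mathbb E\|W\|^{2m})^{1/(2m)}\lesssim1+\sqrt{m/L}\lesssim1$, which completes the proof. ∎

**Lemma 3.** *In Algorithm 1, let $\widehat M$ be fixed with $\|\widehat M-M\|\le\sigma$. Suppose $\operatorname{Cov}(\widehat M_{k,l})\preceq2k\sigma^2\operatorname{diag}(V)$ for an admissible $V$ with*
$$\|V\|_F^2\le1+\sum_i\min\{s_i(M)^2/\sigma^2,1\}.\tag{6}$$
*Then, for absolute constants $c_2\le1\le C_2$, with probability at least $0.99$,*
$$c_2\tau_r(M)-C_2\frac{\sigma^2r}{\ell^2}\ \le\ T\ \le\ C_2\tau_r(M)+C_2\frac{\sigma^2r}{\ell^2}.\tag{7}$$

*Proof.* Let $S=M^\top M+\sigma^2I$ and $\widehat S=\widehat M^\top\widehat M+\sigma^2I$. We have $\|\widehat Mv\|^2\le2\|Mv\|^2+2\sigma^2\|v\|^2$, and the same with $M$ and $\widehat M$ exchanged. Thus $S/3\preceq\widehat S\preceq3S$. For $A=MG$ this gives
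$$\tfrac19MS^{-1}M^\top\preceq AA^\top\preceq MS^{-1}M^\top .$$
With $s_i=s_i(M)$ and $x_i=s_i(A)^2$, it follows that
$$\frac19\cdot\frac{s_i^2}{s_i^2+\sigma^2}\le x_i\le\frac{s_i^2}{s_i^2+\sigma^2}.\tag{8}$$
Put $t=\sum_{i>r}x_i$. By (6) and (8), $\|A\|\le1$ and $\|A\|_F^2+\|V\|_F^2\lesssim r+t$.

Apply Lemma 2 with $R=\sigma G$ and $\Xi_l=(\widehat M_{k,l}-M)/\sigma$. Simultaneously for all $\lambda\in\Lambda$,
$$\Big|\widehat F_\lambda-\sum_i\varphi_\lambda(x_i)\Big|\le\Delta:=7^D\sum_{k\le D}|U_k-f_k(A)|,\qquad\mathbb E\Delta\le C^D\sqrt{r+t}.$$
The constant $C$ here does not depend on $c_0\le1$. Choose $c_0$ so that $C^D\lesssim r^{1/4}$. By Markov's inequality, with probability at least $0.99$,
$$\Delta\le Cr^{1/4}\sqrt{r+t}\le t/256+C'r^{3/4}.$$
Both $r^{3/4}$ and $\kappa r$ are $O(r/\ell^2)$. Since $\lambda\le1$, (3) gives
$$\frac t{256}-\frac{Cr}{\ell^2}\le\max_\lambda\lambda(\widehat F_\lambda-r)\le33t+\frac{Cr}{\ell^2}.\tag{9}$$

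Finally, (8) and Weyl's inequality give, respectively,
$$\frac1{90}\sum_{i>r,\ s_i\le3\sigma}s_i^2\le\sigma^2t\le\tau_r(M),$$
$$\frac19\sum_{i>r,\ s_i>3\sigma}s_i^2\le\sum_{i>r}\big(s_i(\widehat M)-\sigma\big)_+^2\le\tau_r(M).$$
Combining these with (9) proves (7). ∎

**Lemma 4.** *Let $n\ge CdL^2$, and compute all quantities in Algorithm 2 whether or not step 1 rejects. For every $P$, with probability at least $0.97$, the bounds (7) hold and*
$$\|\widehat M-M\|\le\sigma,\qquad\tau_r(M)\le I_r(P),\qquad\sum_ia_i\le5+4L\sqrt{(r+I_r(P))/d}.$$

*Proof.* *First sample.* By Chernoff bounds, with probability at least $0.99$, every cell, row and column $E$ satisfies
$$P(E)\le2\widehat P(E)+\frac1{dL},\qquad\widehat P(E)\le2P(E)+\frac1{dL}.$$
Condition on such a first sample. The definitions of $a$ and $b$ give
$$a_i\ge\max\{p_i,1/d\},\qquad b_j\ge\max\{q_j,1/d\},\qquad\frac{P_{ij}}{a_ib_j}\le\frac dL.\tag{10}$$
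Thus $M$ is obtained from $\bar P$ by multiplying on both sides by diagonal contractions. In particular $\|M\|\le1$ and $\tau_r(M)\le I_r(P)$.

Since $b_j^2\ge q_j/d$, the Cauchy–Schwarz inequality gives
$$\sum_i\max_j\frac{P_{ij}}{b_j}\le\sum_i\Big(d\,p_i\sum_j\bar P_{ij}^2\Big)^{1/2}\le\sqrt d\,\|\bar P\|_F\le\sqrt{d(r+I_r(P))}.$$
Also $\sum_ia_i\le5+(4L/d)\sum_i\max_jP_{ij}/b_j$. This proves the bound on $\sum_ia_i$.

*Second sample.* Let $P'$ be its empirical matrix, with marginals $p',q'$. By Gaussian symmetrization, $\mathbb E\|\widehat M-M\|\lesssim\mathbb E\|W'\|$. Here, given the sample, $W'$ has independent centered Gaussian entries of variance $P'_{ij}/(na_ib_j)$. Let $\vartheta$ be the largest of the ratios
$$\frac{p_i'}{a_i},\qquad\frac{q_j'}{b_j},\qquad\frac{LP'_{ij}}{d\,a_ib_j}.$$
By (4) and (10), $\mathbb E\|W'\|\lesssim\sqrt{(d/n)\,\mathbb E\vartheta}$.

Each ratio has the form $X/\mu$, where $X$ is binomial with mean at most $\mu$ and $\mu\ge n/(dL)\ge L$. Hence $\mathbb Ee^{LX/\mu}\le\exp(\mu(e^{L/\mu}-1))\le e^{2L}$. There are at most $e^{2L}$ ratios, so $\mathbb E\vartheta\le4$. For a large absolute $C_1\ge2$, we get $\|\widehat M-M\|\le\sigma$ with probability at least $0.99$.

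*Third sample.* Set $V_{ij}=P_{ij}/(d\,a_ib_j)$. It is admissible by (10). Each batch has at least $n/(4k)$ observations, and the covariance of one observation is dominated by $\operatorname{diag}(P)$. Therefore
$$\operatorname{Cov}(\widehat M_{k,l})\preceq\frac{4kd}n\operatorname{diag}(V)\preceq2k\sigma^2\operatorname{diag}(V).$$
Moreover $V_{ij}\le M_{ij}$, $\|M\|\le1$ and $\sigma\le1$, so (6) holds. Apply Lemma 3 conditionally on the first two samples. ∎

The next lemma uses the change of measure of Wu and Yang [13].

**Lemma 5.** *Let $J\ge1$ be an integer, $0<\eta<1/2$ and $\nu=\eta^2/(8J^2)$. There are laws $\pi_0,\pi_1$ on $[0,1]$ with mean $\nu$ and equal first $J$ moments such that*
$$\pi_0(X\ne0)\le2\eta,\qquad\mathbb E_{\pi_1}(\sqrt X-\sqrt\nu)^2\le4\eta\nu .$$

*Proof.* Let $g$ be a best uniform approximation of degree $J$ to $\nu/x$ on $[\nu,1]$, with error $E$. Then $|g|\le2$, and Markov's polynomial inequality [18] gives $|g'|\le8J^2$ on this interval. Hence
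$$1-\eta-2E\le g(\nu)-g(\nu/\eta)\le8J^2\nu/\eta=\eta .$$
By the Hahn–Banach and Riesz theorems, there are probability measures $\mu_0,\mu_1$ on $[\nu,1]$ with equal first $J$ moments and
$$\int\frac\nu x\,d(\mu_1-\mu_0)=2E\ge1-2\eta .$$
Let $\pi_b(dx)=(\nu/x)\mu_b(dx)$ on $[\nu,1]$, with the remaining mass at $0$. Both laws have mean $\nu$, and their first $J$ moments agree. The last display gives $\pi_0(X\ne0)\le2\eta$ and $\pi_1(X=0)\le2\eta$. Finally,
$$\mathbb E_{\pi_1}(\sqrt X-\sqrt\nu)^2\le\mathbb E_{\pi_1}|X-\nu|=2\nu\,\pi_1(X=0)\le4\eta\nu.\qquad∎$$

**Lemma 6.** *Fix $\mu>0$, $0<\alpha\le1/2$ and numbers $B_{ij}\ge1/2$, $|B'_{ij}|\le1/2$. Let $u,v$ be independent uniform sign vectors in $\mathbb R^d$, and draw $X$ independently from one of the laws in Lemma 5. Given these, observe independent counts*
$$Y_{ij}\sim\operatorname{Poisson}\big(\mu(B_{ij}+\alpha\sqrt X\,B'_{ij}u_iv_j)\big).$$
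*If $\mu\alpha^2d\le1/8$, the laws of $Y$ under $\pi_0$ and $\pi_1$ are within $4^{-J}$ in total variation.*

*Proof.* The likelihood ratio of amplitude $z$ against amplitude $0$ is
$$\mathcal L_z=\mathbb E_{u,v}\prod_{i,j}\big(1+zB'_{ij}u_iv_j/B_{ij}\big)^{Y_{ij}}e^{-\mu zB'_{ij}u_iv_j}.$$
It is an even entire function of $z$, say $\mathcal L_z=\sum_k\psi_k(Y)z^{2k}$. For complex $z$, the Poisson generating function gives
$$\mathbb E_0|\mathcal L_z|^2=\mathbb E\exp\Big(\mu|z|^2\sum_{i,j}\frac{B_{ij}'^{\,2}}{B_{ij}}\zeta_i\zeta_j'\Big),$$
where $\zeta,\zeta'$ are independent uniform sign vectors.

Every monomial in these signs has nonnegative expectation. Expanding the exponential therefore shows that the right side can only increase when each weight $B_{ij}'^{\,2}/B_{ij}$ is replaced by $1$. For $|z|=2\alpha$, sub-Gaussian bounds give
$$\mathbb E_0|\mathcal L_z|^2\le\mathbb E\exp\Big(\mu|z|^2\sum_i\zeta_i\sum_j\zeta'_j\Big)\le(1-\mu^2|z|^4d^2)^{-1/2}\le2.\tag{11}$$
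Cauchy's formula yields $\mathbb E_0|\psi_k|\le\sqrt2\,(2\alpha)^{-2k}$. The total variation distance is thus at most
$$\frac12\sum_{k>J}\sqrt2\,4^{-k}\,\big|\mathbb E_{\pi_1}X^k-\mathbb E_{\pi_0}X^k\big|\le4^{-J}.\qquad∎$$

**Lemma 7.** *There is an absolute integer $C_*$ with the following property. If $N=C_*r\le d$ and $u_k,v_k$ are independent uniform sign vectors in $\mathbb R^d$, then $Z^*=\sum_{k\le N}u_kv_k^\top$ satisfies $\delta_{3r}(Z^*)\ge d^2\sqrt N/32$ with probability at least $0.98$.*

*Proof.* Restrict to the leading $d'\times d'$ submatrix, where $d'=N\lfloor d/N\rfloor\ge d/2$, and cut it into $N\times N$ blocks. Given $B$ of rank at most $3r$, let $S_{ij}=1$ if $B_{ij}\ge0$ and $S_{ij}=-1$ otherwise. Then
$$|Z^*_{ij}-B_{ij}|\ge\tfrac12\big(|Z^*_{ij}|-S_{ij}Z^*_{ij}\big).\tag{12}$$
The entries $Z^*_{ij}$ are pairwise independent, with second moment $N$ and $\mathbb E|Z^*_{ij}|\ge\sqrt{N/3}$. For large $C_*$, Chebyshev's inequality gives $\sum|Z^*_{ij}|\ge d'^2\sqrt N/2$ with probability at least $0.99$.

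Warren's bound states that $h$ quadratic polynomials in $v\le h$ real variables have at most $(16eh/v)^v$ sign patterns, zeros included [20]. Hence each block of $S$ belongs to a fixed family $\mathcal S$ with $\log|\mathcal S|\le6rN\log(8C_*)$.

A block of $Z^*$ is $\Gamma\Gamma'^\top$ for independent $N\times N$ sign matrices $\Gamma,\Gamma'$. Given $\Gamma$, the variable $\langle S,\Gamma\Gamma'^\top\rangle$ is sub-Gaussian with variance proxy $N^2\|\Gamma\|^2$. Since $\mathbb E\|\Gamma\|\lesssim\sqrt N$, for large $C_*$ we have
$$\mathbb E\max_{S\in\mathcal S}|\langle S,\Gamma\Gamma'^\top\rangle|\le CN^{5/2}\sqrt{\frac{\log(8C_*)}{C_*}}\le\frac{N^{5/2}}{400}.$$
By Markov's inequality, these maxima sum over all blocks to at most $d'^2\sqrt N/4$ with probability at least $0.99$. Summing (12) gives $\|Z^*-B\|_1\ge d'^2\sqrt N/8$ for all $B$ at once. ∎

**Proof of Theorem 1.** Set $\gamma=c_2/(200C_2)$. The assumption on $n$ ensures $C_2\sigma^2r/\ell^2\le c_2\varepsilon^2/200$. We work on the event of Lemma 4.

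Under $H_0'$ we have $\sum_ia_i\le5+4\sqrt2<11$, and (7) gives $T\le c_2\varepsilon^2/100$. The test accepts.

Under $H_1$ we may assume $\sum_ia_i\le11$, since otherwise the test rejects. As $\sum_jb_j=3$, every matrix $B$ satisfies
$$\sum_{i,j}\big|P_{ij}-\sqrt{a_ib_j}\,B_{ij}\big|\le\sqrt{33}\,\|M-B\|_F.\tag{13}$$
Rescaling rows and columns preserves rank, so $\tau_r(M)\ge\varepsilon^2/33$. Now (7) gives $T\ge c_2\varepsilon^2(1/33-1/200)>c_2\varepsilon^2/66$. The test rejects. ∎

**Proof of Theorem 2.** *Construction.* Set
$$N=C_*r,\qquad J=\lceil\log_4(100N)\rceil,\qquad\eta=\min\{(400C_*)^{-1},25600^{-2}\},$$
and take $\nu,\pi_0,\pi_1$ from Lemma 5. Define
$$\beta=512\,\varepsilon,\qquad\alpha^2=\frac{\beta^2}{N\nu},\qquad w=\alpha^2\big(2N\nu+\log(200N)\big).$$
Since $N\nu\asymp r/\ell^2$, we have $\alpha^2\le w\lesssim\varepsilon^2$. We take $\varepsilon$ small enough that $w\le1/4$.

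Independently for $k\le N$, draw uniform sign vectors $u_k,v_k$ and a variable $X_k$ from $\pi_0$ or $\pi_1$. Put $\theta_k=\alpha\sqrt{X_k}$ and $Z=\sum_k\theta_ku_kv_k^\top$. For parts (b) and (c) let $H=Z$. For part (a) let
$$H_{ij}=\operatorname{Im}\prod_k\big(1+\sqrt{-1}\,\theta_ku_{ki}v_{kj}\big).$$
Set $Q=\mathbf 1+H/4$ if $\max_{i,j}|H_{ij}|\le3$, and $Q=\mathbf 1$ otherwise. All entries of $Q$ lie in $[1/4,7/4]$. Let $P=Q/\|Q\|_1$.

*Boundedness.* Call a set of components *good* if $\sum\theta_k^2\le w$ over that set and the matrix $H$ built from that set alone has entries in $[-2,2]$. We claim that any fixed set fails to be good with probability at most $1/(100N)$, whichever of the two laws each $X_k$ follows.

Since $\mathbb Ee^{X_k}\le e^{2\nu}$, the first condition fails with probability at most $1/(200N)$. Suppose it holds.

- In part (a), each product has modulus at most $e^{w/2}\le2$.
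- If $H=Z$ and $\varepsilon\le c/\sqrt r$, then $|H_{ij}|\le\sum\theta_k\le\sqrt{Nw}\le2$.
- If $H=Z$ and $\varepsilon\le c/\sqrt L$, Hoeffding's inequality bounds the remaining failure probability by $2d^2e^{-2/w}\le1/(200N)$.

This proves the claim. In particular, the full set is good with probability at least $0.99$.

In part (a), $H_{ij}-Z_{ij}$ consists of the terms of odd order at least $3$ in the product. These are orthogonal given the amplitudes. When $\sum\theta_k^2\le w$, their total second moment is at most $\sum_{l\ge3}w^l/l!\le w^3$. So in all three parts, with probability at least $0.98$, the full set is good and
$$\|H-Z\|_F^2\le100\,w^3d^2.\tag{14}$$

*The null.* Let every $X_k$ have law $\pi_0$. By Markov's inequality, fewer than $r/2$ amplitudes are nonzero with probability at least $0.99$. Suppose this holds, together with the event in (14). Then $\mathbf 1+Z/4$ has rank at most $r$, which gives the null in (b).

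For (c), write
$$Q=\Big(1-\tfrac14\sum_k\theta_k\Big)\mathbf 1+\tfrac14\sum_k\theta_k(\mathbf 1+u_kv_k^\top).$$
Here $\sum\theta_k\le2$, and each $\mathbf 1+u_kv_k^\top$ is a sum of two nonnegative matrices of rank at most one. So $P$ is a mixture of at most $r$ products.

For (a), use $B=(\mathbf 1+Z/4)/\|Q\|_1$ in (1). The marginals of $P$ are at least $1/(7d)$, so (14) gives $I_r(P)\lesssim w^3\lesssim\varepsilon^6$. This is at most $\gamma\varepsilon^2$ for small $\varepsilon$. In each part, the null holds with probability at least $0.97$.

*The alternative.* Let every $X_k$ have law $\pi_1$, and put $Z^\circ=\alpha\sqrt\nu\,Z^*$. By Lemma 7, $\delta_{3r}(Z^\circ)\ge\beta d^2/32$ with probability at least $0.98$. By Lemma 5, each entry of $Z-Z^\circ$ has second moment at most $4\eta\beta^2$. Hence, with probability at least $0.99$,
$$\|Z-Z^\circ\|_1\le200\sqrt\eta\,\beta d^2\le\beta d^2/128 .$$
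For small $\varepsilon$, (14) gives $\|H-Z\|_1\le10w^{3/2}d^2\le\beta d^2/128$. Thus, with probability at least $0.95$, we have $\delta_{3r}(H)\ge\beta d^2/64$ and
$$\delta_{2r}(P)\ge\frac{\delta_{2r+1}(H)}{4\|Q\|_1}\ge\frac\beta{512}=\varepsilon .$$

*Indistinguishability.* Suppose $n\le d/(6400\alpha^2)$, and let $\mu=800n/d^2$. Then $\mu\alpha^2d\le1/8$. Consider independent counts $Y_{ij}\sim\operatorname{Poisson}(\mu Q_{ij})$, and change the laws of $X_1,\dots,X_N$ from $\pi_0$ to $\pi_1$ one at a time.

At step $k$, condition on all other components. If they form a good set, then
$$H_{ij}=H'_{ij}+\theta_kH''_{ij}u_{ki}v_{kj},\qquad|H'_{ij}|,|H''_{ij}|\le2,$$
where $H',H''$ are fixed. In parts (b) and (c), $H''=\mathbf 1$. In part (a), $H'$ and $H''$ are the imaginary and real parts of the product over the other components. Since $\alpha\le1/2$, we have $Q=\mathbf 1+H/4$ for every value of component $k$. Lemma 6 therefore applies with $B=\mathbf 1+H'/4$ and $B'=H''/4$. Summing over the steps, the first and last laws of $Y$ are within
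$$N\Big(4^{-J}+\frac1{100N}\Big)\le0.02$$
in total variation.

The total count is Poisson with mean at least $200n$, so it is at least $n$ with probability at least $0.99$. On that event, listing the counted cells in random order and keeping the first $n$ gives $n$ independent samples from $P$. A valid test would thus accept with probability at least $2/3-0.04$ under the first law and at most $1/3+0.06$ under the last. This contradicts the total variation bound. Hence every valid test has
$$n>\frac d{6400\alpha^2}\asymp\frac{rd}{\varepsilon^2\ell^2}.\qquad∎$$

**Proof of Theorem 3.** Take $n\ge C(rd/\varepsilon^2+dL^2)$ and compute the quantities of Algorithm 2. Reject if $\sum_ia_i>11$ or $T>C_2\sigma^2r/\ell^2$. Otherwise let $\widehat M_r$ be a best rank-$r$ approximation of $\widehat M$ in Frobenius norm, and set $\widetilde P_{ij}=\sqrt{a_ib_j}\,(\widehat M_r)_{ij}$. Accept if and only if $\inf_{Q\in\mathcal C}\|\widetilde P-Q\|_1<\varepsilon/2$.

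Work on the event of Lemma 4. If $P\in\mathcal C$, both preliminary checks pass. Whenever they pass, (7) gives $\tau:=\tau_r(M)\lesssim\sigma^2r$. Let $M_r$ be a best rank-$r$ approximation of $M$, and let $x=\|\widehat M_r-M\|_F$. Optimality of $\widehat M_r$ gives
$$x^2-\tau\le2\langle\widehat M-M,\widehat M_r-M_r\rangle\le2\sigma\sqrt{2r}\,(x+\sqrt\tau).$$
So $x\lesssim\sigma\sqrt r$, and (13) gives $\|\widetilde P-P\|_1<\varepsilon/2$. By the triangle inequality, the final decision is correct under both hypotheses. ∎

**Proof of Theorem 4.** An observation $Y$ with noise variance $v$ yields $m$ independent observations with noise variance $mv$. They are $Y+\sqrt{mv}\,(W_l-\overline W)$, where $W_1,\dots,W_m$ are fresh standard Gaussian matrices with average $\overline W$.

Split $Y$ into two observations in this way. Use the first as $\widehat M$, and choose $\sigma^2=Cd\ge2d$ so that $\|\widehat M-M\|\le\sigma$ with probability at least $0.99$. For each $k$, split the second into $2k$ observations. Lemma 3 applies with $V_{ij}=1/d$, and thresholding $T$ at $C_2\sigma^2r/\ell^2$ proves the upper bound.

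For the lower bound, use the construction of Theorem 2 with $M=Z$, $\alpha^2=1/(8d)$ and $\beta^2=\alpha^2N\nu$. Under $\pi_0$, we have $\operatorname{rank}Z\le r$ with probability at least $0.99$. Under $\pi_1$, with probability at least $0.97$,
$$\tau_r(Z)\ge\frac{\delta_r(Z)^2}{d^2}\ge\Big(\frac{\beta d}{64}\Big)^2\asymp\frac{rd}{\ell^2}.$$
In each exchange step, condition on the other components and subtract them from $Y$. The likelihood ratio becomes
$$\mathcal L_z=\mathbb E_{u,v}\exp\big(z\,u^\top Yv-z^2d^2/2\big),$$
and $\mathbb E_0|\mathcal L_z|^2=\mathbb E\exp\big(|z|^2\sum_i\zeta_i\sum_j\zeta_j'\big)$. Thus (11) holds with $\mu=1$, and the rest of the proof of Lemma 6 is unchanged. The two laws of $Y$ are within $N4^{-J}\le0.01$ in total variation, so no test has both error probabilities at most $1/3$. ∎
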